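# Energy-Time Way Point Following of Wheeled Mobile Robots with Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much is lost when a wheeled mobile robot with a weighted energy-time cost plans its route one way point at a time. The plane is free of obstacles, the orientations at the way points are free, and the way points may be arbitrarily close. The planner is deterministic, observes only the next way point in its body frame, and has $S$ memory states. Over routes with at most $n$ way points, the smallest achievable worst-case ratio of its cost to the optimal cost is shown to be of exact order $\max\{1,(n/S)^{1/3}\}$. The lower bound assumes no regularity of the planner. The matching planner, which is tuned to $n$ and $S$, uses a single counter. Chaining the optimal point-to-point maneuvers of Kim and Singh gives a ratio of order $n^{1/3}$, which no such planner with bounded memory can improve by more than a constant factor. The normalized cost of the chained maneuvers is at most $(2\pi nL_*^2)^{1/3}+O(L_*)$, where $L_*$ is the optimum, and the constant $2\pi$ is sharp.

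## 1. Introduction

Battery driven robots must balance travel time against energy, and they often receive their routes as a stream of way points. Kim and Singh [1] studied one leg of such a route. They minimized a weighted sum of time and energy for the unicycle model with free terminal orientation and expressed the optimal maneuvers in Jacobi elliptic functions. They closed by proposing these maneuvers as the basis for planning through way points. The direct way to use them is to chain them, starting each leg with the orientation in which the previous leg ended. An orientation that is best for one leg can be poor for the next. This paper asks how far chaining is from optimal, and how much any other rule for choosing the orientations can gain.

Moiseev and Sachkov [2] and Sachkov [3] solved the equivalent sub-Riemannian problem between two prescribed poses. Routes through ordered way points have mostly been studied for the Dubins vehicle, with the whole route known in advance. Lee et al. [4] gave an approximation factor of about 5.03, which Kim and Cheong [5] reduced to about 4.21. Rathinam and Khargonekar [6] obtained about 2.04 for well separated points. Ma and Castañón [7] considered receding horizon planners.

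Comparing an online planner with the optimum in hindsight is the subject of competitive analysis [8], from which we borrow the potential function method. Raghavan and Snir [9] treated memory as a resource in that setting. The closest geometric work is that of Bienkowski et al. [10] on visiting a sequence of lines in Euclidean space. There the greedy rule has an unbounded ratio, but a rule that remembers only the previous line achieves the ratio 3. They also point out that a restriction on memory is meaningful only for rules that are invariant under changes of frame, and we adopt such an assumption.

A related obstruction is known in feedback design. Small measurement errors can defeat every memoryless feedback (see Sontag [11]). Sanfelice et al. [12] showed how such errors hold a system near the boundary between two decisions, an idea which also underlies our lower bound. Montgomery and Sanfelice [13] showed that one bit of hysteresis suffices for robust global stabilization on any compact connected manifold. For the cost of a route, we find that one bit gains at most a constant factor. We know of no earlier bound relating the memory of a way point planner to its cost.

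The contributions, for deterministic planners that see only the next way point in the body frame, are: (1) a lower bound $n^{1/3}/5$ on the worst-case ratio of every memoryless planner, (2) a bound of the same order for the chained maneuvers of [1], together with a cost estimate whose leading constant is sharp, (3) a lower bound of order $(n/S)^{1/3}$ for every planner with $S$ states, and (4) a planner that attains this order for all $S\le n$. Consequently $\log_2 n-O(1)$ bits are necessary and sufficient for a bounded ratio. The lower bounds use closely spaced way points, and some such restriction is unavoidable.

Section 2 states the problem and the estimates for a single maneuver. Section 3 treats memoryless planners, and Section 4 treats planners with finite memory. Two longer derivations are given in the appendices.

## 2. Problem Formulation

The robot has position $p\in\mathbb R^2$, heading $\theta$ and unconstrained controls $v,\omega$. As in [1], the kinematics and the cost are
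$$\dot p=v(\cos\theta,\sin\theta),\qquad \dot\theta=\omega,\qquad J=\int_0^{T_f}\Big((1-\mu)+\frac\mu2(v^2+\omega^2)\Big)dt,$$
where $0<\mu<1$ and $T_f$ is free. The arithmetic-geometric mean inequality gives
$$J\ge\sqrt{2\mu(1-\mu)}\;L,\qquad L=\int_0^{T_f}\sqrt{v^2+\omega^2}\,dt,$$
with equality on the control circle $v^2+\omega^2=2(1-\mu)/\mu$ of [1]. Every maneuver can be retimed to lie on this circle. We assume that this is done and call $L$ the *cost*. Nothing below depends on $\mu$.

The net change of heading during a maneuver is called its *turn*. The cost is at least the distance between the end points and at least the absolute value of the turn. We write $\|t\|$ for the distance from $t$ to $\pi\mathbb Z$. All constants in $O(\cdot)$ are absolute.

### 2.1 Planners

A *route* consists of an initial pose and a sequence of way points, with consecutive positions distinct. Its optimal cost $L_*$ is the infimum of the costs of trajectories that start at the initial pose and visit the way points in order.

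A *planner with $S$ states* has at most $S$ memory states, one of which is initial. Given the current state and the position of the next way point in the body frame, it returns a maneuver to that point and a new state. This map is arbitrary and need not be continuous or computable. The planner is *memoryless* if $S=1$.

The *ratio* of a planner is the supremum of $L/L_*$ over routes with at most $n$ way points, where $L$ is its total cost. Let $\rho(n,S)$ be the infimum of this ratio over all planners with $S$ states. The planner may thus be designed for the given $n$.

### 2.2 Point-to-Point Maneuvers

Consider a way point at distance $r>0$. Its *bearing* $\alpha$ is the angle from the heading to the chord that leads to it, and its *offset* is $d=r|\sin\alpha|$. Let $D$ be the least cost of reaching it with free terminal orientation. The following estimates are derived in Appendix A.

**Lemma 1.**

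**(a)** If $d\le\pi/2$, then for either sign there is a maneuver to the way point with turn $\pm\sqrt{8d/\pi}$ and cost at most $\sqrt{2\pi d}+2r$.

**(b)** For every real $\gamma$ there is a maneuver to the way point with turn $\gamma$ and cost at most $2r+5\sqrt d+|\gamma|$.

**(c)** We have $\max\{r,\sqrt{2\pi d}-4r\}\le D\le\sqrt{2\pi d}+2r$. In particular $\sqrt d\le 2D$.

**(d)** The turn $\gamma$ of any optimal maneuver satisfies $\big|D-\frac\pi2|\gamma|\big|\le2r$. Modulo $\pi$, the bearing has a representative in $[0,\pi/2]$ if $\gamma\ge0$, and in $[-\pi/2,0]$ if $\gamma\le0$.

Turning on the spot and then driving straight shows also that $D\le r+\pi/2$. If all legs have length at least $r_0$, chaining is therefore within a factor $1+\pi/(2r_0)$ of optimal. Large ratios arise only from short legs.

## 3. Memoryless Robots

### 3.1 Test Routes

Both lower bounds use way points on a small circle tangent to the robot's axis. Fix $0<q\le1/8$. The *letter* $\alpha\in(0,\pi)$ stands for the way point at bearing $\alpha$ and distance $r=q^2\sin\alpha$ from the current pose. For a given planner, a word of letters determines a route. By Lemma 1(c), the cost $a$ that the planner pays for the letter $\alpha$ satisfies
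$$a\ge2q\sin\alpha,\qquad\text{and hence}\qquad r\le qa/2.\tag{1}$$

Fix also a direction in the plane, and let $x\in\mathbb R$ be the angle from the robot's heading to this direction. A *run* starts from a pair $(x_0,m_0)$, where $m_0$ is a memory state, and applies letters $\alpha_1,\alpha_2,\dots$. If step $i$ has cost $a_i$ and turn $\gamma_i$, then $x_i=x_{i-1}-\gamma_i$. The *error* of the step is $e_i=\|\alpha_i-x_{i-1}\|$, the angle between its chord and the fixed direction. For a finite run put
$$L=\sum a_i,\qquad E=\sum e_i.$$

A reference robot that starts parallel to the fixed direction can be parallel to it again at every way point. By Lemma 1(b), Equation (1) and the Cauchy–Schwarz inequality, it visits the way points of the run at a cost of at most
$$\sum\big(2r_i+5\sqrt{r_ie_i}\big)\le qL+4\sqrt{qLE}.\tag{2}$$
The aim is therefore to find long runs with small total error.

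### 3.2 Lower Bound

For a memoryless planner the turn is a function $\gamma(\alpha)$ of the letter, and a suitable run can be built backward in time. Let $n\ge8$ and $q=n^{-2/3}/2$. Define
$$\beta_0=\pi/2,\qquad \beta_{k+1}=\beta_k+\gamma(\beta_k)\pmod\pi,\qquad\beta_{k+1}\in[0,\pi),$$
and stop if the value $0$ occurs.

Start a run at $x_0=\beta_l$ and apply the letters $\beta_{l-1},\beta_{l-2},\dots$. Then $x_i\equiv\beta_{l-i}$ modulo $\pi$, so $e_i=\|\gamma_i\|\le a_i$ and $E\le L$. The reference robot first turns on the spot by $\|x_0\|$, and Equation (2) gives
$$L_*\le\|x_0\|+(q+4\sqrt q)L.\tag{3}$$

If some $\beta_l$ is zero, use the run of one letter that starts there, for which $\|x_0\|=0$. Otherwise there is an $l\ge n$ with
$$\sin\beta_l\le1.1\min_{l-n\le j<l}\sin\beta_j.$$
Indeed, if there were none, the minimum of $n$ consecutive sines would grow by a factor $1.1$ every $n$ steps. For the run of $n$ letters from this $\beta_l$, Equation (1) gives $L\ge2nq\sin x_0/1.1$. Hence $\|x_0\|\le\frac\pi2\sin x_0\le0.87L/(nq)$.

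In both cases Equation (3) yields $L_*/L\le(1.74+0.25+2.83)n^{-1/3}$. The resulting bound is trivial for $n<8$, so we have proved the following.

**Theorem 1.** For every $n\ge1$,
$$\boxed{\rho(n,1)\ge n^{1/3}/5.}$$

This covers chaining either class of maneuvers in [1], with any fixed choice among the solutions. It also covers any terminal penalty on the orientation that is expressed in the body frame.

### 3.3 Chained Optimal Maneuvers

Suppose now that each leg is a globally optimal maneuver with free terminal orientation, with ties broken arbitrarily. Upper bounds on the total cost are derived in Appendix B. Here we construct the routes that attain the leading term. On these routes the robot shuffles sideways without ever turning to face its direction of travel.

Let $B_n\to\infty$ with $B_n/n\to0$, and put
$$h=\Big(\frac{4B_n}{\pi n}\Big)^{2/3},\qquad r=\frac{\pi h^2}{8}.$$
Place each of the $n$ way points at distance $r$ from the robot, at bearing $\pi/2-r$ on odd legs and $\pi/2+r$ on even legs. By Lemma 1(c) and (d), each leg costs $\pi h/2+O(h^2)$. The turn is $h+O(h^2)$ on odd legs and $-h+O(h^2)$ on even legs. Thus
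$$L=(1+o(1))\frac{\pi nh}{2}=(1+o(1))(2\pi nB_n^2)^{1/3},$$
and the directions $\chi_i$ of the chords satisfy
$$\chi_{2j}=\chi_{2j-1}+h+O(h^2),\qquad\chi_{2j+1}=\chi_{2j-1}+O(h^2).$$

A reference robot first turns on the spot to $\chi_1$. During the $j$th pair of legs, let $\varepsilon$ be its heading minus $\chi_{2j-1}$. Between pairs it turns on the spot by $\chi_{2j+1}-\chi_{2j-1}$, which costs $O(h^2)$ and preserves $\varepsilon$. On each leg it uses Lemma 1(a), with the sign opposite to that of $\varepsilon$.

If $|\varepsilon|\le2h^{3/2}$, its offset is at most $2rh^{3/2}$ on an odd leg and $r(h+O(h^{3/2}))$ on an even leg. For small $h$ its turn therefore has size at most $2h^{3/2}$, so the bound on $\varepsilon$ persists. Odd legs cost it $O(h^{7/4})$, and even legs cost it at most $(1+o(1))\frac\pi2h^{3/2}$. Hence
$$L_*\le\frac\pi2+(1+o(1))\frac{\pi nh^{3/2}}4=(1+o(1))B_n.$$
Since $B_n=o\big((nB_n^2)^{1/3}\big)$, this example and Appendix B prove the following.

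**Theorem 2.** There is an absolute constant $C$ such that, on every route with at most $n$ way points, the chained optimal maneuvers satisfy
$$\boxed{L\le(2\pi nL_*^2)^{1/3}+CL_*\qquad\text{and}\qquad L\le Cn^{1/3}L_*.}$$
The first inequality fails, for every $C$, if $2\pi$ is replaced by a smaller number.

## 4. Finite Memory Robots

### 4.1 Lower Bound

With memory the backward construction fails, because a state need not have a predecessor under a given letter. We instead construct a run forward in time whose error is $O(S)$ times its cost.

Put $\sigma=(S/n)^{1/3}$ and $q=\sigma^2/S$, so that $nq=1/\sigma$. Suppose, for a contradiction, that a planner with $S$ states has ratio $\rho$ with
$$\rho\sigma\le10^{-3}.$$
Since $\rho\ge1$, we have $\sigma\le10^{-3}$. In particular $q\le1/8$ and $2S\le n$. Discard the states that no word reaches from the initial state. Each remaining state is reached by a word of fewer than $S$ letters, which we call its *prefix*.

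**Short words.** By Lemma 1(b), a reference robot can restore its initial heading at every way point at a cost of at most $6q$ per letter. A route of at most $2S$ letters therefore costs the planner at most $12\rho Sq\le\sigma/20$. Using prefixes, we conclude that
$$\text{a word of at most $S$ letters costs at most $\sigma/20$ from every state.}\tag{4}$$

**Accurate runs.** Call a finite run *accurate* if $E\le121S(L+1)$. Let $N=\lceil n/2\rceil$. Take an accurate run of at most $N$ steps and precede it by the prefix of its first state. This gives a route with at most $n$ way points.

The reference robot follows the prefix at a cost of at most $6Sq\le\sigma$. By (4), it then becomes parallel to the fixed direction at a cost of at most $\|x_0\|+\sigma$. Equation (2) gives
$$L\le\rho\big(\|x_0\|+2\sigma+qL+44\sigma(L+1)\big).$$
Since $q\le\sigma$ and $\rho\sigma\le10^{-3}$, it follows that
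$$L\le2\rho\|x_0\|+0.05.\tag{5}$$

Let $I=[\sigma/2,\pi-\sigma/2]$. Suppose that the run has exactly $N$ steps and that $x_0,\dots,x_{N-1}\in I$. Put $s=\min_{i<N}\sin x_i$, so that $s\ge0.4\sigma$. Equation (1) and $\sin\alpha_i\ge\sin x_{i-1}-e_i$ give
$$s/\sigma\le2qNs\le L+2qE\le2L+0.05.$$
If $\|x_0\|\le4s$, then (5) turns this into $s/\sigma\le0.016\,s/\sigma+0.15$, which is false. Every such run therefore satisfies
$$\|x_0\|>4\min_{i<N}\sin x_i.\tag{6}$$

Call an infinite run a *trap* if all $x_i$ lie in $I$ and all its finite segments are accurate. **No trap exists.** Indeed, a segment of $N$ steps starting at an index with $\sin x_i\le2\inf_j\sin x_j$ would violate (6). We now obtain the contradiction by constructing a trap.

**Low and high pairs.** The *exact run* from $(x,m)$, where $x\in I$, uses the letters $\alpha_i=x_{i-1}$ until it leaves $I$. It has no error, so it must leave. Call $(x,m)$ *low* if the run leaves below $I$ and *high* if it leaves above. All pairs that it visits in $I$ have the same type.

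If $\|x\|\le\sigma$, the exact run has fewer than $N$ steps by (6), and it costs less than $1$ by (5). Hence all pairs with $x\le\sigma$ are low, and all pairs with $x\ge\pi-\sigma$ are high. For a nonempty set $\mathcal C$ of states define
$$u_-=\inf\{x:(x,m)\text{ is high for some }m\in\mathcal C\},\qquad u_+=\sup\{x:(x,m)\text{ is low for some }m\in\mathcal C\}.$$
Every pair has a type, so $\sigma\le u_-\le u_+\le\pi-\sigma$. Shrinking $\mathcal C$ can only shrink $[u_-,u_+]$.

**A minimal set of states.** For $0<A\le\sigma/20$ put $U=[u_--8A,\,u_++8A]\subset I$. Call $(\mathcal C,A)$ *admissible* if every word of at most $S$ letters from $U$, started in $\mathcal C$, ends in $\mathcal C$ and costs at most $A$.

By (4), the set of all states is admissible with $A=\sigma/20$. By (1), the admissible values of $A$ have a positive infimum. Fix an admissible value $A$ smaller than twice this infimum. Then choose $\mathcal C$ minimal under inclusion among the sets admissible with this $A$. Two properties follow.

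1. *Any state of $\mathcal C$ can be steered to any other by fewer than $S$ letters from $U$, during which $x$ moves by at most $A$.* Indeed, the states reachable from a given one by letters from $U$ form a subset of $\mathcal C$ that is admissible with $A$. This subset must be $\mathcal C$.
2. *There is a cycle from some $m_c\in\mathcal C$ to itself, with fewer than $2S$ letters from $U$ and cost in $(A/2,2A]$.* Indeed, $(\mathcal C,A/2)$ is not admissible, so some word of at most $S$ letters from $U$, started in $\mathcal C$, costs more than $A/2$. Close it by property 1.

The trap consists of *rounds*. In every round the states stay in $\mathcal C$, the letters and the values of $x$ stay in $U$, and the error and cost of the round satisfy
$$E\le2S|U|,\qquad|U|\le52L,\tag{7}$$
where $|U|$ is the length of $U$.

**Case 1: $u_+-u_-\le10A$.** Here $|U|\le26A$. Assume that the net change of $x$ over the cycle is not positive. The other case is the mirror image, with low and high exchanged. Each round starts and ends in the state $m_c$ with $x\in(u_+,u_++6A]$.

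If $x>u_++2A$, the round consists of the cycle.

Otherwise, follow the exact run until $x>u_++4A$. This happens because $(x,m_c)$ is high. A high pair with its state in $\mathcal C$ has $x\ge u_-$, so by induction the letters stay in $U$ and the states stay in $\mathcal C$. Each step moves $x$ by at most $A$, so we stop with $x\le u_++5A$. Steering back to $m_c$ completes the round.

Either kind of round costs more than $A/2$ and has fewer than $2S$ steps with nonzero error. This gives (7).

**Case 2: $u_+-u_->10A$.** A downward round starts in any state of $\mathcal C$ with $x\in[u_+-3A,u_+-2A]$, and ends with $x\in[u_-+2A,u_-+3A]$. An upward round is its mirror image, and the two kinds alternate.

Choose a low pair $(\hat x_0,\hat m_0)$ with $\hat m_0\in\mathcal C$ and $\hat x_0>u_+-A$. Let $(\hat x_j,\hat m_j)$, $0\le j\le k$, be its exact run, stopped at the first index $k$ with $\hat x_k\le u_-+3A$. By induction, as in Case 1, all $\hat m_j$ lie in $\mathcal C$, and $\hat x_j\in(u_-+3A,u_+]$ for $j<k$.

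The downward round first steers to $\hat m_0$, after which $u_-+3A<x<\hat x_0$. While $x>u_-+3A$, it repeats the following step:

> In the current pair $(x,m)$, take the largest $j\le k$ with $\hat m_j=m$ and $\hat x_j\ge x$, and apply the letter $\hat x_j$.

Initially the index $0$ qualifies. The chosen index is smaller than $k$, since $\hat x_k<x$. The step leads to the state $\hat m_{j+1}$ and changes $x$ by $\hat x_{j+1}-\hat x_j$, so the index $j+1$ qualifies afterward. The chosen indices thus increase strictly, and the round ends with $x\in(u_-+2A,u_-+3A]$.

The error of a step is at most the length of the interval $[x,\hat x_j]\subset[u_-,u_+]$. Suppose that a later step starts in the same state and uses the index $j'>j$. The maximality of $j$ forces $\hat x_{j'}<x$. The intervals belonging to any one state are therefore disjoint, and these errors sum to at most $S(u_+-u_-)$. Steering adds at most $S|U|$. Finally, the round costs at least $u_+-u_--6A\ge|U|/7$. This gives (7).

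In both cases, a finite segment of the run consists of complete rounds and at most two partial ones. By (7) and $|U|\le\pi$, it has $E\le104SL+4\pi S$, so it is accurate. The run is a trap, which is the desired contradiction.

**Theorem 3.** For all $n,S\ge1$,
$$\boxed{\rho(n,S)\ge10^{-3}(n/S)^{1/3}.}$$

### 4.2 Counter Planner

The matching planner counts the effort it spends on way points that lie almost exactly to its side. When the counter fills, it makes one larger turn. We may assume $S\le n$, since further states can be left unused. Put
$$W=10^{-3}(S/n)^{2/3}.$$
The memory is a counter $c\in\{0,W/S,\dots,(S-1)W/S\}$, initially zero.

For a way point at distance $r$, represent the bearing modulo $\pi$ by $\alpha\in(-\pi/2,\pi/2]$. Put $h=\sqrt{r|\alpha|}$ and $\lambda=\pi/2-|\alpha|$. The planner uses the first applicable rule in the table.

| Rule | Condition | Turn $\gamma$ | New counter |
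|---|---|---|---|
| 0 | $r\ge\lvert\alpha\rvert/64$ | $0$ | $c$ |
| 1 | $h>W/2$ | $4h\operatorname{sgn}\alpha$ | $0$ |
| 2 | $\lambda\le5W$ and $c+h<W$ | $0$ | $c+h$ |
| 3 | $\lambda\le5W$ | $500W$ | $0$ |
| 4 | $\lambda<15W$ | $h\operatorname{sgn}\alpha$ | $c$ |
| 5 | $c\ge h$ | $0$ | $c-h$ |
| 6 | otherwise | $h\operatorname{sgn}\alpha$ | $0$ |

It rounds the new counter down to a multiple of $W/S$ and executes the maneuver of Lemma 1(b). The leg costs at most $2r+9H$, where $H=500W$ under Rule 3 and $H=h$ otherwise.

Fix any reference trajectory through the route, with total cost $B$. On a given leg let $b$ be its cost. Let $x$ be its heading minus the robot's heading at the start of the leg, and put $e=\|\alpha-x\|$. Lemma 1(c) gives
$$r\le b,\qquad\sqrt{re}\le3b.\tag{8}$$
With $\psi=\pi/2-\|x\|$, define the potential
$$V(x,c)=\|x\|+cf(\psi),\qquad f(\psi)=\min\Big\{\Big(\frac{\psi}{10W}\Big)^2-1,\ 1500\Big\}.$$
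It is initially zero. For $0\le c\le W$ it is nonnegative, $9$-Lipschitz in $x$ and $1500$-Lipschitz in $c$. Let $\Delta V$ be its change when $x$ is replaced by $x-\gamma$ and $c$ by the new counter before rounding.

**Rule 3.** Here $W/2\le c\le W$. The new value $\psi'$ of $\psi$ is at least $|500W-\psi|$, so
$$\Delta V=\psi-\psi'-cf(\psi)\le\min\{2\psi-500W,\ 500W\}-cf(\psi).$$
If $f(\psi)=1500$, this is at most $-250W$. Otherwise it is at most $2\psi-\psi^2/(200W)-499W\le-299W$. Thus $\Delta V\le-H/2$ for every $x$.

**The other rules.** The Lipschitz bounds always give $\Delta V=O(h)$. If Rule 0 applies or $e>|\alpha|/4$, then $h=O(b)$ by (8).

Suppose that neither holds. By symmetry take $\alpha>0$, and represent $x$ modulo $\pi$ so that $|x-\alpha|=e$. Then $h<\alpha/8$, $x\ge3\alpha/4>4h$ and $|\psi-\lambda|\le e$. There are three cases.

*(i) $\|x\|\le\pi/4$.* Then $\alpha\le\pi/3$, so $x<\pi/2$, and $f(\psi)=1500$. Only Rules 1, 5 and 6 can apply, and each gives $\Delta V\le-h$.

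*(ii) $\|x\|>\pi/4$ and $e\le W/4$.* Each rule gives $\Delta V\le-h/2$, as follows.

- Under Rule 1, $\Delta V\le-4h+2e+W\le-h$.
- Under Rule 2, $\psi\le6W$, so $\Delta V=hf(\psi)\le-0.64h$.
- Under Rule 4, $x<\pi/2$ because $\lambda>e$, so $\|x\|$ falls by exactly $h$. Meanwhile $\psi$ stays below $16W$, where $cf'\le0.32$. Hence $\Delta V\le-0.68h$.
- Under Rules 5 and 6, $x<\pi/2$ and $\psi\ge14W$, so $f(\psi)\ge0.96$. Hence $\Delta V\le-0.96h$.

*(iii) $\|x\|>\pi/4$ and $e>W/4$.* Then (8) gives $h\le\sqrt{\pi r/2}=O(b/\sqrt W)$.

**Summation.** Rounding changes the counter only under Rules 2 and 5, where $\gamma=0$. It raises $V$ by at most $W/S$, and does not raise it if $\|x\|\le\pi/4$. The turn of the reference robot changes $V$ by at most $9b$. Over a whole leg we therefore have
$$H+2(V_{\rm new}-V_{\rm old})\le\begin{cases}C_1b&\text{if }\|x\|\le\pi/4,\\ C_1b/\sqrt W+2W/S&\text{always},\end{cases}$$
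with an absolute constant $C_1$.

Suppose that $C_1B\le1$. By induction $V\le1/2$ and $\|x\|\le V+W<\pi/4$ at every way point, so $\sum H\le C_1B$. If instead $C_1B>1$, then
$$\sum H\le C_1B/\sqrt W+2nW/S=O\big((n/S)^{1/3}B\big).$$
The planner's cost is at most $2B+9\sum H$. Letting $B$ tend to $L_*$ and using Theorem 3 gives the main result.

**Theorem 4.** Uniformly in $n,S\ge1$,
$$\boxed{\rho(n,S)=\Theta\big(\max\{1,(n/S)^{1/3}\}\big).}$$

## 5. Conclusion

This paper considered deterministic planners that see one way point at a time in the body frame. With $S$ memory states and at most $n$ arbitrarily spaced way points, the best worst-case ratio is of order $\max\{1,(n/S)^{1/3}\}$. Chained optimal maneuvers can lose a factor of order $n^{1/3}$, yet they are optimal up to a constant among planners with bounded memory. A bounded ratio requires a number of states proportional to $n$.

Since all norms on the $(v,\omega)$ plane are equivalent, Theorem 4 also holds when the cost is the integral of any fixed norm of the controls, with constants depending on the norm. Travel time under bounded wheel speeds is one example. The leading constant in Theorem 4 is not determined here. The lower bounds do not cover planners that use randomness, absolute heading measurements or a preview of several way points.

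## Appendix A: Derivation of the Estimates for a Point-to-Point Maneuver

Let $(\xi,\eta)$ be the coordinates of the way point in the moving body frame. They satisfy
$$\dot\xi=-v+\omega\eta,\qquad\dot\eta=-\omega\xi,$$
and must be brought to zero. These equations and the cost are preserved by the two symmetries
$$(\xi,\eta,v,\omega)\mapsto(-\xi,\eta,-v,-\omega),\qquad(\xi,\eta,v,\omega)\mapsto(\xi,-\eta,v,-\omega).\tag{A.1}$$
Each reverses the turn and reverses the bearing modulo $\pi$. We may thus assume $\xi(0)\ge0$ and $\eta(0)=d$.

**Explicit maneuvers.** Drive straight until $\xi=0$, at a cost of at most $r$. With $R=\sqrt{2d/\pi}$, then prescribe
$$\xi=\omega=\pm R\sin t,\qquad v=\omega\eta-\dot\xi,\qquad0\le t\le\pi.$$
The coordinate $\eta$ decreases from $d$ to $0$, and the turn is $\pm2R$. Since $\eta(t)+\eta(\pi-t)=d$, this part costs at most $\pi R+\int|\omega|\eta\,dt=\pi R+Rd$. For $d\le\pi/2$ we have $Rd\le r$, which proves (a).

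For $d\le\pi/2$, part (a) gives the upper bound in (c), and a final turn on the spot gives (b). For $d>\pi/2$, both follow by turning on the spot by at most $\pi/2$, driving straight and, for (b), turning again.

**Optimal maneuvers.** If $d=0$, the optimal maneuver is straight and the remaining claims are immediate. Let $d>0$.

Minimizers exist by Filippov's theorem. They are normal extremals, because the two control fields and their bracket span the tangent space (see [2]). Parameterize a minimizer by its cost $s\in[0,D]$. The necessary conditions of [1, Section 2] then say that there is a constant vector $P$ in the plane, with body components $(v,\kappa)$, such that
$$\dot v=\omega\kappa,\qquad\dot\kappa=-\omega v,\qquad\dot\omega=-v\kappa,\qquad v^2+\omega^2=1,\qquad\omega(D)=0.$$
In particular, all minimizers are analytic. Moreover
$$\omega=\kappa\xi-v\eta,\tag{A.2}$$
since both sides have derivative $-v\kappa$ and vanish at $s=D$.

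If $\xi$ vanished at an interior time, applying the first symmetry in (A.1) to the rest of the maneuver would give a minimizer with a discontinuous control. If $\eta$ vanished at an interior time, the second symmetry and analyticity would give $\omega\equiv0$, which is impossible for $d>0$. Hence $\xi,\eta>0$ on $(0,D)$, after applying the first symmetry if necessary when $\xi(0)=0$.

It follows that $v(D)=1$. Also $\kappa(D)\ne0$, since otherwise $\omega\equiv0$. Thus $|P|>1$ and $\kappa$ never vanishes. Write $(v,\omega)=(\cos\phi,\sin\phi)$ with $\phi(D)=0$, so that $\dot\phi=-\kappa$. If $\kappa$ were negative, then $\omega$, and hence $\eta$, would be negative just before $D$. So $\kappa>0$.

The value $\phi=\pi$ cannot occur at an interior time, because (A.2) would give $0=\kappa\xi+\eta>0$. Therefore $\phi_0=\phi(0)\le\pi$ and $\omega>0$ on $(0,D)$. This proves the statement on signs in (d).

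Put $k=1/|P|$ and $Q=k\kappa=\sqrt{1-k^2\cos^2\phi}$, so that $Q\,ds=-k\,d\phi$. Then
$$D=k\phi_0+\int_0^D(1-Q)\,ds,\qquad\gamma=k(1-\cos\phi_0)+\int_0^D(1-Q)\sin\phi\,ds.$$
We have $\int v^2ds=\langle P,p(D)-p(0)\rangle\le r/k$, and so
$$0\le\int_0^D(1-Q)\,ds\le k^2\int_0^Dv^2ds\le r.$$
Equation (A.2) at $s=0$ gives $k\sin\phi_0\le r$. The elementary inequality $|\frac\pi2(1-\cos\phi)-\phi|\le\sin\phi$ on $[0,\pi]$ now yields $|D-\frac\pi2\gamma|\le2r$. This completes (d).

Finally, $\gamma=\arcsin k-\arcsin(k\cos\phi_0)\le\pi$, and $\eta$ decreases from $d$ to $0$. The plane curve $(\theta,\xi)$ therefore has length at most $D+\int\omega\eta\,ds\le D+\pi d$. The area under it is $\int\xi\,d\theta=d$. After a segment of length $\xi(0)$ is added, both of its ends lie on the axis $\xi=0$. Dido's inequality, which bounds the area under such a curve by its squared length divided by $2\pi$, gives
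$$\sqrt{2\pi d}\le D+\pi d+\xi(0)\le D+\sqrt{1+\pi^2}\,r\le D+4r.$$
Together with $D\ge r$, this proves (c).

## Appendix B: Derivation of the Upper Bounds for Chained Maneuvers

Fix a reference trajectory of total cost $B$, and consider a leg of length $r$ on which it pays $b\ge r$. By Lemma 1(d) and reflection, assume that the chained maneuver has turn $g\ge0$ and bearing $\alpha\in[0,\pi/2]$. Its cost is at most $\frac\pi2g+2b$.

Let $x\in(-\pi/2,\pi/2]$ be the reference heading minus the robot's heading, modulo $\pi$, at the start of the leg. Lemma 1 gives
$$\tfrac\pi2g\le\sqrt{2\pi r\sin\alpha}+4r,\qquad\sqrt{2\pi r|\sin(\alpha-x)|}\le b+4r\le5b.\tag{B.1}$$
Put $\delta=|x|$, $\delta'=\|x-g\|$, $\psi=\pi/2-\delta$ and $\psi'=\pi/2-\delta'$. The value of $\delta$ at the next way point differs from $\delta'$ by at most $b$.

**Two kinds of legs.** We claim that either
$$g+\delta'-\delta=O(b),\tag{B.2}$$
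or
$$\psi<\pi/4,\qquad\psi'=|\psi-g|,\qquad\sqrt{2\pi r\sin\psi}\le b+4r.\tag{B.3}$$
Since $|\delta'-\delta|\le g$, Equation (B.2) holds whenever $g=O(b)$. There are four cases.

- If $x\ge g$, the left side of (B.2) is zero.
- If $0\le x<g$, then $\sin\alpha\le|\sin(\alpha-x)|+g$. Equation (B.1) gives $g=O(b+\sqrt{bg})$, so $g=O(b)$.
- If $x<0$ and $\delta\le\pi/4$, then $\sin(\alpha-x)\ge\sin\alpha/\sqrt2$, so again $g=O(b)$.
- If $x<0$ and $\delta>\pi/4$, then $\sin(\alpha-x)\ge\min\{\sin\delta,\cos\delta\}=\sin\psi$. For $g\le\pi/2$ this gives (B.3). For $g>\pi/2$, Equation (B.1) bounds $r$ below by a positive constant, so $g=O(r)=O(b)$.

**An elementary inequality.** Fix $0<h\le1$ and let $G(\psi)=\min\{\psi/2,h/3\}$. For $\psi,g\ge0$ and $\psi'=|\psi-g|$, we show that
$$X:=g+\psi-\psi'+G(\psi')-G(\psi)-\frac h3\le\min\Big\{2\psi,\ 2g,\ \frac43g\sqrt{\psi/h}\Big\}.\tag{B.4}$$
The first two bounds follow from $g+\psi-\psi'=2\min\{g,\psi\}$.

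For the third, scale to $h=1$. The function $Y=X-\frac43g\sqrt\psi$ is piecewise linear in $g$, equals $-1/3$ at $g=0$, and is nonincreasing for $g\ge\psi+2/3$. It suffices to check its three break points.

- At $g=\psi-2/3$, if this is positive, $Y=(\psi-\frac23)(2-\frac43\sqrt\psi)-\frac13$. The product is largest at $\sqrt\psi=(3+\sqrt{17})/6$, where it is below $0.31$.
- At $g=\psi$, $Y=2\psi-\frac43\psi^{3/2}-G(\psi)-\frac13$. This is nonpositive because $2\psi-\frac43\psi^{3/2}\le\frac23$ and $\frac32\psi-\frac43\psi^{3/2}\le\frac9{32}$.
- At $g=\psi+2/3$, $Y\le2\psi-\frac43(\psi+\frac23)\sqrt\psi\le\big(2-\frac83\sqrt{2/3}\big)\psi\le0$.

**Legs satisfying (B.3).** Put $\Lambda=8/(3\pi\sqrt h)$. We show that $X\le\Lambda b+O(b)$. Equation (B.3) implies $2\sqrt{r\psi}\le5b$.

If $r\ge36h\psi$, then $\Lambda b\ge32\psi/(5\pi)\ge2\psi\ge X$.

Otherwise $r\le6\sqrt h\sqrt{r\psi}\le15\sqrt h\,b$, so $\Lambda r=O(b)$. Let $\hat\psi=\min\{\psi,9h/4\}$, which is at most $(1+O(h^2))\sin\psi$. Equations (B.4), (B.1) and (B.3) give
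$$X\le\Lambda\,\tfrac\pi2g\sqrt{\hat\psi}\le\Lambda(1+O(h^2))(b+8r)=\Lambda b+O(b).$$

**Summation.** The function $\Phi(\delta)=\delta+G(\pi/2-\delta)$ is increasing and $1$-Lipschitz. Since $0\le G\le h/3$, legs of both kinds satisfy
$$g+\Phi(\delta')-\Phi(\delta)\le h/3+\Lambda b+O(b).$$
Initially $\delta=0$, so summing over the legs gives $\sum g\le nh/3+\Lambda B+O(B)$.

If $B\le\pi n/4$, choose $h=(4B/(\pi n))^{2/3}$. Then $\Lambda B=2nh/3$, and
$$L\le\frac\pi2\sum g+2B\le\frac{\pi nh}2+O(B)=(2\pi nB^2)^{1/3}+O(B).\tag{B.5}$$
If $B>\pi n/4$, then $L\le B+\pi n/2\le3B$, so the final bound in (B.5) still holds.

It remains to show that $L=O(n^{1/3}B)$. Equation (B.2) holds on every leg that starts with $\delta\le\pi/4$. While this condition lasts, the sum of the values of $g$ so far plus the current $\delta$ is at most $C_2B$, for an absolute constant $C_2$. If $C_2B\le\pi/4$, the condition therefore lasts throughout, and $L=O(B)$. Otherwise $B^{2/3}=O(B)$, and (B.5) gives $L=O(n^{1/3}B)$. Letting $B$ tend to $L_*$ proves both inequalities of Theorem 2.
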